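# Iterate Averaging Meets the Boundary: When Optimism Fails to Accelerate, and Why Doubling It Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimistic online learner that receives gradients at the running average of its iterates is known to minimize smooth convex functions at the accelerated rate (Joulani et al., 2020b). This algorithm never leaves the constraint set, yet its analysis rests on an inequality that amounts to smoothness on the whole space. We ask whether a Lipschitz gradient on the constraint set is enough, and show that it is not. For every constant step size, however small, the error after $T$ steps can be exponentially large in $T$. On sets of bounded diameter the worst-case error is $\Theta(1/T)$, and tuning the step size to the horizon gives $\Theta(\log T/T^2)$. We then show that the failure disappears if the learner doubles its optimistic prediction. The reason is a new online-to-batch inequality whose negative terms are symmetrized Bregman divergences. It yields optimal rates for stochastic composite problems, as well as a universal algorithm, with one oracle call per step and no assumption outside the constraint set.

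## 1. Introduction

We study first-order methods for the problem

$$\min_{x\in\mathcal X}\ \ell(x)=f(x)+\phi(x), \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is closed and convex, and $f$ and $\phi$ are convex. Joulani et al. (2020b) gave a short route to acceleration for (1): run optimistic dual averaging, predict each gradient by the previous one, and query the oracle at the weighted average of the iterates. The method makes one oracle call per step, and its $\mathcal O(1/T^2)$ guarantee holds at the query points themselves.

Their notion of smoothness is the inequality $\|f'(x)-f'(y)\|^2\le 2LB_f(x,y)$ for $x,y\in\mathcal X$, where $B_f$ is the Bregman divergence. For the Euclidean norm, this holds exactly when $f$ and $f'$ extend to an $L$-smooth convex function on $\mathbb R^d$ (Azagra et al., 2018). The authors remark that if $f'$ is only known to be Lipschitz on $\mathcal X$, the same rates can be recovered with a second oracle call per step. This raises a question about the original method:

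*Does an algorithm that never looks outside $\mathcal X$ need $f$ to be smooth outside $\mathcal X$, or does only its proof need this?*

We show that the algorithm itself needs it, determine how much is lost without it, and remove the requirement at no extra oracle cost. Table 1 lists the results.

| | Prediction | $f$ is smooth on | Inverse step size | Diameter of $\mathcal X$ | Error |
|---|---|---|---|---|---|
| Joulani et al. (2020b) | $g_{t-1}$ | $\mathbb R^d$ | $4L$ | Any | $\mathcal O(1/T^2)$ |
| Theorem 2(a) | $g_{t-1}$ | $\mathcal X$ | Any constant | Any | $e^{\Omega(T)}$ |
| Theorems 2(b) and 8 | $g_{t-1}$ | $\mathcal X$ | Any constant | Bounded | $\Theta(1/T)$ |
| Corollary 9 | $g_{t-1}$ | $\mathcal X$ | Best for $T$ | Either | $\Theta(\log T/T^2)$ |
| Theorem 6 | $2g_{t-1}$ | $\mathcal X$ | $6L$ | Any | $\mathcal O(1/T^2)$ |
| Theorem 7 | $2g_{t-1}$ | $\mathcal X$ | Adaptive | Bounded | $\mathcal O(1/T^2)$ |

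*Table 1. Worst-case error of optimistic dual averaging with online iterate averaging and exact gradients. Theorems 6 and 7 also cover stochastic gradients.*

### 1.1. Contributions and Related Work

We make three contributions.

- We construct polytopes, and convex functions with $L$-Lipschitz gradients on them, on which the algorithm is exponentially unstable. The norm of the minimizer and the initial gradient stay bounded. If the diameter is bounded too, the error is $\Omega(1/T)$, no better than that of projected gradient descent.
- We prove matching upper bounds. In particular, the step size must shrink by a factor of order $\log T$, and this suffices.
- We show that predicting $(1+\delta)g_{t-1}$ restores acceleration for every $\delta\in(0,1]$. For small $\delta$, an inverse step size of order $L\log(1/\delta)$ is necessary and sufficient. For $\delta=1$ we also obtain a universal stochastic algorithm.

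The closest earlier work on the smoothness assumption is that of Drori (2018), who showed that the inequality above can fail, with the same constant $L$, on an open convex set. Such a failure invalidates a step in a proof, but leaves open whether any rate changes. To our knowledge, Theorem 2 is the first example of a published method that queries only feasible points and whose rate differs under the two assumptions. The symmetrized form of the inequality, the Baillon–Haddad theorem, does survive on open convex sets (Pérez-Aros and Vilches, 2021), and our remedy is designed to exploit this.

Querying at the running average goes back to Nesterov and Shikhman (2015), and Cutkosky (2019) turned it into a general reduction. Related accelerated schemes are due to Lan and Zhou (2018) and Wang and Abernethy (2018). More recently, Yan et al. (2025) moved the optimism into the conversion and obtained a universal method with one call per step, and Pethick et al. (2026) used optimistic dual averaging to unify several practical optimizers.

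The rates in Theorems 6 and 7 are the familiar optimal ones. Under smoothness on $\mathcal X$ they are attained by methods that keep separate query and output sequences (Tseng, 2008; Lan, 2012) or make two calls per step (Kavis et al., 2019). What is new is that plain iterate averaging attains them. Extra optimism plays a role similar to the Hessian-driven damping of Attouch et al. (2022).

Our lower bound first prescribes a highly symmetric trajectory and then fits a function to it. Goujaud et al. (2023) used this strategy, with cycles, for the heavy-ball method. Our trajectory is a wave that keeps entering new coordinates, and we also have to fit the constraint set.

**Notation.** Norms are Euclidean unless marked otherwise, and $[T]=\{1,\dots,T\}$. We write $f'$ for a gradient or a chosen subgradient, and set

$$B_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle,\qquad S_f(x,y)=B_f(x,y)+B_f(y,x).$$

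Iterate $t$ has weight $t$, and $A_t=t(t+1)/2$ is the total weight.

## 2. Preliminaries

We assume that (1) has a minimizer $x^*$ with value $\ell^*$, and that $\phi$ is finite and lower semicontinuous on $\mathcal X$. We also assume that $\mathcal X$ has non-empty interior. Otherwise one passes to its affine hull and projects the gradients.

**Smoothness of functions.** Consider the following conditions, each required for all $x,y\in\mathcal X$:

- (i) $B_f(x,y)\le\frac L2\|x-y\|^2$;
- (ii) $\|f'(x)-f'(y)\|\le L\|x-y\|$;
- (iii) $\|f'(x)-f'(y)\|^2\le 2LB_f(x,y)$.

We call $f$ *$L$-smooth on $\mathcal X$* if (i) holds. Clearly (iii) implies (ii), which implies (i). The next lemma, proved in Appendix A, shows what remains of (iii) under (i).

**Lemma 1.** *If $f$ is convex and $L$-smooth on $\mathcal X$, then for all $x,y\in\mathcal X$ and $\nu>0$,*

$$\|f'(x)-f'(y)\|^2\le L\log(1+1/\nu)\,\big(B_f(x,y)+\nu S_f(x,y)\big). \tag{2}$$

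Letting $\nu\to\infty$ gives the Baillon–Haddad inequality $\|f'(x)-f'(y)\|^2\le LS_f(x,y)$. In particular, (i) and (ii) are equivalent.

**Anytime online-to-batch.** Algorithm 1 is the method we study. The oracle returns $g_t=f'(\bar x_t)+\sigma_t$, where $\sigma_t$ has mean zero given the past. We set $g_0=\sigma_0=0$. With $\delta=0$ this is the accelerated proximal dual-averaging method of Joulani et al. (2020b, Corollary 4). A positive $\delta$ puts additional weight $\delta t$ on the predicted loss $\langle g_{t-1},\cdot\rangle+\phi$.

> **Algorithm 1** Optimistic Dual Averaging with Iterate Averaging
>
> **Input:** inverse step sizes $\eta_t$, extra optimism $\delta\in[0,1]$
>
> **for** $t=1$ **to** $T$ **do**
> 1. $z_t\leftarrow\sum_{s<t}s\,g_s+(1+\delta)\,t\,g_{t-1}$
> 2. $x_t\leftarrow\operatorname{argmin}_{x\in\mathcal X}\ \langle z_t,x\rangle+(A_t+\delta t)\phi(x)+\frac{\eta_t}2\|x\|^2$
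> 3. $\bar x_t\leftarrow A_t^{-1}\sum_{s\le t}s\,x_s$
> 4. Query the oracle at $\bar x_t$ to obtain $g_t$
>
> **return** $\bar x_T$

**Generic regret bound.** We use the standard bound for optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013; Joulani et al., 2020a). Let $h_t=\langle u_t,\cdot\rangle+\omega_t\phi$ and $\tilde h_t=\langle\tilde u_t,\cdot\rangle+\omega_t\phi$ with $\omega_t\ge0$. Suppose that $x_t$ minimizes $\sum_{s<t}h_s+\tilde h_t+\frac{\eta_t}2\|\cdot\|^2$ over $\mathcal X$, where $\eta_t\ge0$ is non-decreasing. Put $x_{T+1}=x^*$ and $p_t=x_t-x_{t+1}$. Then

$$\sum_{t=1}^T\big(h_t(x_t)-h_t(x^*)\big)\le\frac{\eta_T}2\|x^*\|^2+\sum_{t=1}^T\Big(\langle u_t-\tilde u_t,p_t\rangle-\frac{\eta_t}2\|p_t\|^2\Big). \tag{3}$$

Appendix A recalls the short proof.

## 3. Failure of Acceleration

We begin with the negative result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L,D,\eta>0$ and $T\ge1$, and put $\gamma=\exp(-C(1+\eta/L))$. For each of (a) and (b) below, there are a polytope $\mathcal X\ni0$ of dimension at most $T$ and a convex function $f$ with $L$-Lipschitz gradient on $\mathcal X$, with $\|x^*\|\le D$ and $\|f'(0)\|\le LD$, such that the following holds. Run Algorithm 1 with $\phi=0$, exact gradients, any $\delta\in[0,\gamma]$ and any $\eta_1,\dots,\eta_T\in(0,\eta]$. Then:*

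*(a) $f(\bar x_T)-f(x^*)\ge\gamma LD^2e^{\gamma T}$;*

*(b) $f(\bar x_T)-f(x^*)\ge\gamma LD^2/T$, and $\mathcal X$ has diameter at most $D$.*

The instance does not depend on the sequence $(\eta_t)$, so the theorem also covers adaptive choices that stay below $\eta$.

The source of the instability is a one-sided Kullback–Leibler divergence. For $w>-1$, let

$$k(u,w)=\max\Big\{\frac{1+u}{1+w},1\Big\},\qquad \psi(u,w)=(1+w)(k-1-\log k).$$

Its gradient $\nabla\psi=(1-1/k,\,-\log k)$ is continuous and vanishes for $u\le w$. For $u>w$ the Hessian is $(1+w)^{-1}(1/k,-1)(1/k,-1)^\top$. Thus $\psi$ is convex, with a $2$-Lipschitz gradient on the half-plane $w\ge0$. If $p'=(u',w')$ satisfies $u'\ge w'$, substitution gives

$$B_\psi(p',p)=(1+w')(r-1-\log r),\qquad r=k(p')/k(p). \tag{4}$$

On a step from $(0,0)$ to $(h,0)$ along the boundary, the gradient therefore changes by about $\log h$. The Bregman divergence is also only about $\log h$, whereas (iii) would require order $\log^2h$. We use the difference as a source of energy that keeps the iterates moving.

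### 3.1. Warm-up: A Time-Invariant Trajectory

We first ignore the growth of the weights. The coordinates come in blocks $(c,u,w)$, and every block performs the same motion, one step after the previous block. The pair $(u,w)$ is a *pump* driven by $\psi$. The coordinate $c$ is a slowly varying *carrier*, which provides slack in the inequalities between non-consecutive iterates.

Fix $\eta\ge1$ and set

$$h=\lceil e^{30+15\eta}\rceil,\quad m=h^2,\quad E=h^7,\quad \mu=9E,\quad n=3(2\mu+3)^2,\quad N=n+2.$$

A *profile* is a function $\pi$ on $\mathbb Z$. Its shifts are $\pi_j(\tau)=\pi(\tau+j)$, and inner products of profiles are sums over $\tau$. Define

$$U(\tau)=h\tau\Big(1-\frac{|\tau|}m\Big)_+^2,\qquad W(\tau)=2\cdot\mathbb I\{\tau\ge2\},\qquad \xi(\tau)=\frac{(n-|\tau|)_+}{\sqrt{2n}}.$$

Let $P^c(\tau)=\sum_{\tau'\le\tau}\xi(\tau')$ and $Y^c=-\mu\xi-(\mu+3)\xi_1$. The position, velocity and gradient profiles are

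$$P=(P^c,U,W),\qquad V=P-P_{-1},\qquad G=\big(Y^c-Y^c_{-1},\ \nabla\psi(U,W)\big).$$

The cumulative gradient and its optimistic version are

$$Y(\tau)=\sum_{\tau'\le\tau}G(\tau'),\qquad Z=Y_{-1}+G_{-1}=Y-(G-G_{-1}).$$

Superscripts $c$ and $p$ select the carrier and pump components.

The profiles $V$ and $G$ vanish for $|\tau|\ge N-1$. The profiles $P$, $Y$ and $Z$ vanish for $\tau\le-N$ and are constant for $\tau\ge N$. Also $Z^c(N)=\sum_\tau G^c(\tau)=0$. Since $\|V^p\|_\infty\le h$, $\|V^p\|_1\le3h^3$ and $\|Z^p\|_\infty\le h^3$, we have

$$\big(\|Z^p\|_\infty+\eta\|V^p\|_\infty\big)\|V^p\|_1\le E. \tag{5}$$

In the next lemma, the first inequality will let us fit a smooth convex function to the carrier. The second will show that each iterate solves its dual-averaging step over the convex hull of all the iterates.

**Lemma 3.** *For every integer $j\ne0$ and every $\theta\in[0,\eta/2]$,*

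$$\big\langle G^c,\ (P^c-G^c)-(P^c_j-G^c_j)\big\rangle\ge1, \tag{6}$$

$$\langle-Z-\theta V,\ V-V_j\rangle\ge1+2E\cdot\mathbb I\{j\ne1\}. \tag{7}$$

*Proof.* **The carrier.** Let $d_j=\|\xi-\xi_j\|^2$, so that $d_{-j}=d_j$ and $d_1=1$. For $1\le j\le n$, counting the pairs $\tau,\tau+j$ on a common linear piece of $\xi$ gives $d_j\ge(n-j+1)j^2/n\ge j$. For $j>n$, the terms $0\le\tau\le n$ give $d_j\ge n^2/6\ge n$. Hence $d_j\ge\min\{|j|,n\}$.

The profile $b=\xi-\xi_{-1}$ equals $(2n)^{-1/2}$ on $(-n,0]$, equals $-(2n)^{-1/2}$ on $(0,n]$, and vanishes elsewhere. So $\|b-b_j\|^2\le3\min\{|j|,n\}/n$. As $G^c=-\mu b-(\mu+3)b_1$, the choice of $n$ yields

$$\|G^c-G^c_j\|^2\le d_j. \tag{8}$$

Summation by parts, together with $\langle\xi_i,\xi_j\rangle=\|\xi\|^2-d_{i-j}/2$, gives

$$\langle G^c,P^c-P^c_j\rangle=\langle-Y^c,\xi_1-\xi_{j+1}\rangle=\frac\mu2(d_{j+1}-1)+\frac{\mu+3}2d_j.$$

Moreover $\langle G^c,G^c-G^c_j\rangle=\frac12\|G^c-G^c_j\|^2\le d_j/2$. The left side of (6) is thus at least $\frac\mu2(d_{j+1}+d_j-1)+d_j\ge1$.

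For (7), we use $Z^c=Y^c-(G^c-G^c_{-1})$, the bound (8) and $\sqrt{d_j}\le d_j$. They show that the carrier contributes at least

$$\frac\mu2d_j+\frac{\mu+3}2(d_{j-1}-1)-d_j-\frac\eta4d_j. \tag{9}$$

For $j\ne1$ this is at least $4E+1$, while the pump contributes at least $-2E$ by (5). This proves (7) for $j\ne1$. For $j=1$, (9) equals $-5/2-\eta/4$.

**The pump at $j=1$.** We drop the superscript $p$. Since $\psi(P(\tau))=0$ for large $|\tau|$, summation by parts gives

$$\langle-Y,V-V_1\rangle=-\langle G,V\rangle=-\sum_\tau\beta_\tau,\qquad \beta_\tau=B_\psi\big(P(\tau-1),P(\tau)\big).$$

The pump therefore contributes

$$\langle G-G_{-1},V-V_1\rangle-\sum_\tau\beta_\tau-\frac\theta2\|V-V_1\|^2. \tag{10}$$

Let $\Lambda=\log(1+U(1))\ge\log h$. Note that $2<U(1)\le U(2)\le2U(1)$ and that $U$ is unimodal on $[0,m]$. As a function of a real variable, $U$ has a $(4/h)$-Lipschitz derivative. Its second differences are thus at most $4/h$ in absolute value, and at most $2m+1$ of them are non-zero. Hence $\|V-V_1\|^2\le48+8$, and the last term of (10) is at least $-14\eta$.

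Next consider the first term of (10). The $u$-component of $G$ takes values in $[0,1]$, vanishes for $\tau\le0$ and is unimodal for $\tau\ge2$. Its total variation is at most $4$, so it contributes at least $-16/h\ge-1$. The $w$-component contributes $2\Lambda+2\big(\Lambda-\log k(P(2))\big)\ge2\Lambda$.

It remains to bound $\sum_\tau\beta_\tau$. We have $\beta_\tau=0$ for $\tau\le0$ and for $\tau\ge m$. By (4), $\beta_1\le\Lambda$. Also $\beta_2\le1$, because there $r\in[1,3]$.

For $3\le\tau<m$, either (4) applies or both points have $k=1$. In both cases $\beta_\tau=3(r-1-\log r)$, where

$$|\log r|\le\Big|\log\frac{U(\tau-1)}{U(\tau)}\Big|\le\max\Big\{\frac1{\tau-1},\frac2{m-\tau}\Big\}.$$

Since $e^x-1-x\le1.1x^2$ for $|x|\le2$, these terms sum to at most $3.3\,(5\pi^2/6-1)<24$.

Altogether, (10) is at least $\log h-26-14\eta$. Adding the carrier's $-5/2-\eta/4$ and using $\log h\ge30+15\eta$ completes the proof. $\square$

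### 3.2. Growing Weights

The inequalities of Lemma 3 hold with a margin. They therefore survive the slow change of the weights at late times, and even a slow exponential growth of the amplitude. Some additional coordinates start the motion.

Each iterate uses a new $w$-coordinate once and leaves behind an average of order $1/T$ there. Adding $\frac12\|w\|^2$ to the objective does not alter the trajectory. At constant amplitude, it turns these residues into an error of order $T\cdot T^{-2}$. With growing amplitude, the error is exponentially large. Appendix B carries out this argument and proves Theorem 2.

## 4. Acceleration with Extra Optimism

Lemma 1 of Joulani et al. (2020b) provides the negative terms $B_f(\bar x_{t-1},\bar x_t)$. The function $\psi$ shows that these alone do not control the change in the gradient. The next lemma supplies the divergence in the opposite direction too. Like theirs, it holds for an arbitrary sequence of iterates.

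**Lemma 4.** *Let $f$ and $\phi$ be convex, $\delta\ge0$ and $x_1,\dots,x_T\in\mathcal X$. Define $\bar x_t$ as in Algorithm 1, and let*

$$\bar u_t=(1+\delta)tf'(\bar x_t)-\delta(t-1)f'(\bar x_{t-1}),\qquad \bar B_t=A_{t-1}\big(B_f(\bar x_{t-1},\bar x_t)+\delta S_f(\bar x_{t-1},\bar x_t)\big),$$

*where terms involving $\bar x_0$ are zero. Then*

$$A_T\big(\ell(\bar x_T)-\ell^*\big)\le\sum_{t=1}^T\Big(\langle\bar u_t,x_t-x^*\rangle+(t+\delta)\big(\phi(x_t)-\phi(x^*)\big)-\bar B_t\Big). \tag{11}$$

Combining the lemma with (3) bounds the error of Algorithm 1. Recall that $p_t=x_t-x_{t+1}$, with $x_{T+1}=x^*$.

**Corollary 5 (Generic Error Bound).** *Run Algorithm 1 with non-decreasing $\eta_t\ge0$, each determined by $g_1,\dots,g_{t-1}$. If the $x_t$ and $g_t$ are square-integrable, then*

$$A_T\,\mathbb E[\ell(\bar x_T)-\ell^*]\le\mathbb E\Big[\frac{\eta_T}2\|x^*\|^2+\sum_{t=1}^T\Big(t\big((1+\delta)\|g_t-g_{t-1}\|+\delta\|\sigma_t\|\big)\|p_t\|-\frac{\eta_t}2\|p_t\|^2-\bar B_t\Big)\Big]. \tag{12}$$

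*Proof.* Apply (3) with

$$u_t=(1+\delta)tg_t-\delta(t-1)g_{t-1},\qquad\tilde u_t=(t+\delta)g_{t-1},\qquad\omega_t=t+\delta.$$

These choices reproduce Algorithm 1, and $u_t-\tilde u_t=(1+\delta)t(g_t-g_{t-1})$. Since $\mathbb E\langle\sigma_t,x_t-x^*\rangle=0$,

$$\mathbb E\sum_{t=1}^T\langle\bar u_t-u_t,x_t-x^*\rangle=-\delta\,\mathbb E\sum_{t<T}t\langle\sigma_t,p_t\rangle.$$

Now use (11) and the Cauchy–Schwarz inequality. $\square$

*Proof of Lemma 4.* Define

$$m_t(x)=f(\bar x_t)+\langle f'(\bar x_t),x-\bar x_t\rangle+\phi(x)-\ell^*,\qquad \mathcal E_t=A_t\big(\ell(\bar x_t)-\ell^*\big)\ge0,$$

with $\mathcal E_0=0$. Let $M_t=(1+\delta)t\,m_t-\delta(t-1)m_{t-1}$. The right side of (11) equals $\sum_t\big(M_t(x_t)-M_t(x^*)-\bar B_t\big)$. Convexity gives $m_t(x^*)\le0$, so

$$\sum_tM_t(x^*)=\sum_tt\,m_t(x^*)+\delta T\,m_T(x^*)\le0.$$

Write $B=B_f(\bar x_{t-1},\bar x_t)$ and $B'=B_f(\bar x_t,\bar x_{t-1})$, and recall that $A_t\bar x_t=A_{t-1}\bar x_{t-1}+tx_t$. Convexity of $m_t$ gives

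$$t\,m_t(x_t)\ge\mathcal E_t-\mathcal E_{t-1}+A_{t-1}B.$$

For $t\ge2$, the function $m_t-m_{t-1}$ is affine, with value $B'$ at $\bar x_t$ and $-B$ at $\bar x_{t-1}$. Hence

$$t\,(m_t-m_{t-1})(x_t)=A_tB'+A_{t-1}B.$$

We have $M_t=(t+\delta)m_t+\delta(t-1)(m_t-m_{t-1})$ and $(1-1/t)A_t\ge A_{t-1}$. The last two displays therefore yield

$$M_t(x_t)\ge(1+\delta/t)(\mathcal E_t-\mathcal E_{t-1})+\bar B_t.$$

The coefficients $1+\delta/t$ are non-increasing and at least $1$, and $\mathcal E_t\ge0$. Summation by parts gives $\sum_t(1+\delta/t)(\mathcal E_t-\mathcal E_{t-1})\ge\mathcal E_T$. $\square$

## 5. Applications

We now derive rates from Corollary 5. Let $\Delta_t=f'(\bar x_t)-f'(\bar x_{t-1})$, with $\Delta_1=f'(x_1)$. For $t\ge2$ we have $t^2\le4A_{t-1}$. If $f$ is $L$-smooth on $\mathcal X$, Lemma 1 and Young's inequality then give, for every $\nu>0$,

$$(1+\delta)t\|\Delta_t\|\|p_t\|\le A_{t-1}(B_f+\nu S_f)(\bar x_{t-1},\bar x_t)+(1+\delta)^2L\log(1+1/\nu)\|p_t\|^2. \tag{13}$$

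### 5.1. Accelerated Proximal Dual Averaging

**Theorem 6.** *Let $f$ be $L$-smooth on $\mathcal X$ and $\mathbb E\|\sigma_t\|^2\le\sigma^2$. Run Algorithm 1 with $\delta\in(0,1]$ and $\eta_t=\eta+\lambda t^{3/2}$, where $\eta\ge2(1+\delta)^2L\log(1+1/\delta)$ and $\lambda>0$. Then, for every $T$,*

$$\mathbb E[\ell(\bar x_T)-\ell^*]\le\frac{\eta\|x^*\|^2+4\|f'(x_1)\|^2/\eta}{T^2}+\frac{\lambda\|x^*\|^2+25\sigma^2/\lambda}{\sqrt T}.$$

*If $\sigma=0$, one may take $\lambda=0$ and omit the second fraction. For $\delta=1$, the choice $\eta=6L$ is admissible.*

*Proof.* The update is Lipschitz in $z_t$ and $f'$ is Lipschitz, so the required second moments are finite. In (12), use $g_t-g_{t-1}=\Delta_t+\sigma_t-\sigma_{t-1}$.

For $t\ge2$, inequality (13) with $\nu=\delta$ shows that the term containing $\Delta_t$ is at most $\bar B_t+\frac\eta2\|p_t\|^2$. For $t=1$ it is at most $2\|f'(x_1)\|^2/\eta+\frac\eta2\|p_1\|^2$.

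The remaining multiplier of $\|p_t\|$ is at most $t(3\|\sigma_t\|+2\|\sigma_{t-1}\|)$, whose second moment is at most $25t^2\sigma^2$. Together with $-\frac\lambda2t^{3/2}\|p_t\|^2$, it contributes at most $25\sigma^2\sqrt t/(2\lambda)$ in expectation. Sum over $t$ and use $A_T\ge T^2/2$. $\square$

**Remark 1.** Theorems 2 and 6 locate the stability threshold up to a constant factor. With exact gradients and constant $\eta$, the method is accelerated if $\eta\ge8L\log(1+1/\delta)$. It can be exponentially unstable if $\eta\le L(C^{-1}\log(1/\delta)-1)$. The usual prediction, $\delta=0$, is thus the only value in $[0,1]$ for which no constant step size works.

### 5.2. A Universal Algorithm

The same device gives a method that needs neither $L$ nor $\sigma$.

**Theorem 7.** *Let $\mathcal X\ni0$ have diameter at most $D$. Run Algorithm 1 with $\delta=1$ and $\eta_t=R_{t-1}/D$, where $R_t^2=\sum_{s\le t}s^2\|g_s-g_{s-1}\|^2$. When $\eta_t=0$, any minimizer may be chosen as $x_t$.*

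*(a) If $\mathbb E\|g_t\|^2\le M^2$ for all $t$, then $\mathbb E[\ell(\bar x_T)-\ell^*]\le84MD/\sqrt T$.*

*(b) If $f$ is $L$-smooth on $\mathcal X$ and $\mathbb E\|\sigma_t\|^2\le\sigma^2$ for all $t$, then*

$$\mathbb E[\ell(\bar x_T)-\ell^*]\le\frac{882LD^2+42D\|f'(x_1)\|}{T^2}+\frac{84\sigma D}{\sqrt T}.$$

*Proof.* Let $Q_t=t\|g_t-g_{t-1}\|$ and $H_t(Q)=\max_{0\le r\le D}(2Qr-\eta_tr^2/4)$. The $t$-th summand of (12) is at most $H_t(Q_t)+H_t(t\|\sigma_t\|/2)-\bar B_t$.

The function $H_t$ is convex, non-decreasing, and determined before $g_t$ is drawn. Let $\mathbb E_t$ denote expectation given that history. The vector $t\sigma_t$ is the centered version of $t(g_t-g_{t-1})$, so $t\|\sigma_t\|\le Q_t+\mathbb E_tQ_t$. By Jensen's inequality, $\mathbb E_tH_t(t\|\sigma_t\|/2)\le\mathbb E_tH_t(Q_t)$.

Next, $H_t(Q_t)\le2DQ_t$ and $R_{t-1}H_t(Q_t)\le4DQ_t^2$. Hence

$$(R_t+R_{t-1})H_t(Q_t)\le(2R_{t-1}+Q_t)H_t(Q_t)\le10DQ_t^2,$$

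which gives $H_t(Q_t)\le10D(R_t-R_{t-1})$. Writing $\bar B=\sum_t\bar B_t\ge0$, we obtain

$$A_T\,\mathbb E[\ell(\bar x_T)-\ell^*]\le\mathbb E\big[21DR_T-\bar B\big].$$

Part (a) follows from $\mathbb ER_T\le2MT^{3/2}$.

For (b), the Baillon–Haddad inequality gives $t^2\|\Delta_t\|^2\le4L\bar B_t$ for $t\ge2$. Therefore

$$\mathbb ER_T\le\|f'(x_1)\|+2\,\mathbb E\sqrt{L\bar B}+2\sigma T^{3/2}.$$

Finally, $42D\sqrt{L\bar B}-\bar B\le441LD^2$. $\square$

### 5.3. The Price of the Usual Prediction

We return to $\delta=0$ and show that Theorem 2(b) is tight.

**Theorem 8.** *Let $f$ be $L$-smooth on $\mathcal X$. Run Algorithm 1 with $\delta=0$, $\eta_t=\eta>0$ and exact gradients. If $\mathcal X$ has diameter at most $D$, then*

$$\ell(\bar x_T)-\ell^*\le\frac{\eta\|x^*\|^2+\|f'(x_1)\|^2/\eta}{T^2}+\frac{4LD^2}{(e^{\eta/(2L)}-1)\,T}.$$

*If $\eta\ge8L\log(T+1)$, the last term can be dropped, and no bound on the diameter is needed.*

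*Proof.* By (i), $A_{t-1}S_f(\bar x_{t-1},\bar x_t)\le2L\|x_t-\bar x_{t-1}\|^2$. Inserting (13) into (12) therefore bounds the $t$-th summand, for $t\ge2$, by

$$2\nu L\|x_t-\bar x_{t-1}\|^2+\Big(L\log(1+1/\nu)-\frac\eta2\Big)\|p_t\|^2. \tag{14}$$

The first summand is at most $\|f'(x_1)\|^2/(2\eta)$. Choosing $\nu=1/(e^{\eta/(2L)}-1)$ proves the first claim.

For the second claim, choose $\nu=1/(e^{\eta/(4L)}-1)\le T^{-2}$. The second term of (14) is then $-\frac\eta4\|p_t\|^2$. Also

$$\sum_{t=2}^T\|x_t-\bar x_{t-1}\|^2\le\sum_{t=2}^T(t-1)\sum_{s<t}\|p_s\|^2\le\frac{T^2}2\sum_{s=1}^T\|p_s\|^2.$$

Since $L\le\eta/4$, the terms (14) sum to at most $\frac\eta4\|p_1\|^2$. Adding the first summand gives at most $\|f'(x_1)\|^2/\eta$, which proves

$$\ell(\bar x_T)-\ell^*\le\frac{\eta\|x^*\|^2+2\|f'(x_1)\|^2/\eta}{T(T+1)}.$$

To remove the factor $2$, observe that for $T\ge2$ we may instead take $\nu=1/(e^{3\eta/(8L)}-1)\le T^{-2}(T+3)^{-1}$. The second term of (14) is now $-\frac\eta8\|p_t\|^2$, and the terms (14) sum to at most $L\|p_1\|^2/(T+3)\le\eta\|p_1\|^2/(2T+2)$. Adding the first summand gives at most $\frac{T+1}{2T\eta}\|f'(x_1)\|^2$, and dividing by $A_T$ gives the stated bound. For $T=1$ there are no terms (14). $\square$

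**Corollary 9.** *Consider Algorithm 1 with $\delta=0$, $\phi=0$, exact gradients and a constant $\eta$ that may depend on $L$, $D$ and $T\ge2$. Take the worst case over all dimensions and all instances with $0\in\mathcal X$, $\|x^*\|\le D$, $\|f'(0)\|\le LD$ and $f$ convex and $L$-smooth on $\mathcal X$. For the best $\eta$, the worst-case error is $\Theta(LD^2\log T/T^2)$. The same holds if the diameter of $\mathcal X$ is required to be at most $D$.*

*Proof.* The upper bound is Theorem 8 with $\eta=8L\log(T+1)$.

If $\eta\le L\log T/(2C)$, Theorem 2(b) gives an error of at least $e^{-C}LD^2T^{-3/2}$. Otherwise, take $\mathcal X=[0,D]$ and $f(x)=-cx$ with $c=\min\{LD,\eta D/(2A_T)\}$. Then $x_t\le cA_t/\eta\le D/2$ for all $t\le T$, and the error is at least $cD/2=\Omega(LD^2\log T/T^2)$. $\square$

## 6. Conclusions

Optimistic dual averaging with iterate averaging depends on smoothness at points it never visits. Without that smoothness it can be exponentially unstable, and the best constant step size loses a factor of order $\log T$. Doubling the prediction removes the dependence while keeping one oracle call per step.

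The lower bound is a worst-case statement. Its constant $\gamma$ is extremely small, and its dimension grows with $T$. It does not cover coordinate-wise step sizes or mirror-descent updates. It remains open whether those variants share the failure, and whether it can occur in fixed dimension or on a box.

## A. Proofs for Section 2

*Proof of Lemma 1.* First suppose that $x,y$ are interior points and that $f$ is twice continuously differentiable near the segment between them. Let $v=y-x$, $H_s=\nabla^2f(x+sv)$ and $q(s)=\langle H_sv,v\rangle$. Since $0\preceq H_s\preceq LI$, we have $\|H_sv\|^2\le Lq(s)$. Also

$$B_f(x,y)=\int_0^1s\,q(s)\,ds,\qquad S_f(x,y)=\int_0^1q(s)\,ds.$$

By the Cauchy–Schwarz inequality,

$$\|f'(y)-f'(x)\|^2\le L\Big(\int_0^1\sqrt{q(s)}\,ds\Big)^2\le L\int_0^1\frac{ds}{s+\nu}\int_0^1(s+\nu)q(s)\,ds,$$

which is (2).

In general, (i) implies that $f$ is continuously differentiable in the interior of $\mathcal X$, and that both $f$ and $\frac L2\|\cdot\|^2-f$ are convex there. Mollification preserves both convexity properties near the segment. Passing to the limit proves (2), and hence (ii), at interior points.

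Now let $x$ be a boundary point. By (ii) in the interior, $f'(y)$ has a limit $g$ as interior points $y$ tend to $x$. By (i), $f(y)\to f(x)$. Take limits in $0\le B_f(z,y)\le\frac L2\|z-y\|^2$ and compare with the same bounds at $x$. This gives

$$|\langle g-f'(x),z-x\rangle|\le\tfrac L2\|z-x\|^2\qquad\text{for all }z\in\mathcal X.$$

Letting $z$ approach $x$ along segments shows that $g-f'(x)$ is orthogonal to $\mathcal X-x$, so $g=f'(x)$. Thus (2) extends to the boundary by continuity. $\square$

*Proof of (3).* We prove the bound with an arbitrary $y\in\mathcal X$ in place of $x^*=x_{T+1}$, by induction on $T$. The case $T=0$ is trivial with $\eta_0=0$. The hypothesis for $T-1$, with comparator $x_T$, gives

$$\sum_{t\le T}h_t(x_t)\le\sum_{t\le T}h_t(x_T)+\frac{\eta_T}2\|x_T\|^2+\sum_{t<T}\Big(\langle u_t-\tilde u_t,p_t\rangle-\frac{\eta_t}2\|p_t\|^2\Big).$$

The objective that defines $x_T$ is $\eta_T$-strongly convex. The first two terms on the right are therefore at most

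$$\sum_{t\le T}h_t(y)+\frac{\eta_T}2\|y\|^2+\langle u_T-\tilde u_T,x_T-y\rangle-\frac{\eta_T}2\|x_T-y\|^2.\qquad\square$$

## B. Proof of Theorem 2

We first build an instance with smoothness constant $4$ for a given bound $\eta\ge1$, and rescale at the end. We use the profiles and constants of Section 3.1.

The construction has parameters $K\ge5N$, an integer, and $0<a\le\rho\le1$. Set $a_i=aq^i$, where $q=1+1/K$ for part (a) and $q=1$ for part (b). Throughout, $\delta\in[0,1/K]$ and $\eta_t\in(0,\eta]$. The notation $\mathcal O^*(\cdot)$ hides a factor $h^{c}$, where $c$ is an absolute constant. In particular, the hidden factor does not depend on $K$, $\rho$, $a$ or $T$. All profiles are $\mathcal O^*(1)$, and so is $N$.

**Step 1: The trajectory.** The space consists of $K$ start-up coordinates, with basis $e_1,\dots,e_K$, and one block $(c_i,u_i,w_i)$ for each $2N\le i\le T+N$. On block $i$, define

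$$x_t^{(i)}=\frac{ia_i}tV(t-i),\qquad g_t^{(i)}=\frac{2a_i}tG(t-i).$$

Put $\varepsilon_i=2a_i/i$, and compute $\bar x_t$ and $z_t$ from these vectors as in Algorithm 1. Then

$$\bar x_t^{(i)}=\frac{\varepsilon_i\,i^2}{t(t+1)}P(t-i),\qquad z_t^{(i)}=2a_i\big(Z(t-i)+(\kappa_t-1)G(t-1-i)\big), \tag{15}$$

where $\kappa_t=(1+\delta)t/(t-1)$ and the second formula is for $t\ge2$. All these vectors vanish on block $i$ unless $t>i-N$, in which case $i/t\le2$. Each of them is therefore $\mathcal O^*(a_i)$ on block $i$. Moreover $a_i\le e^2a$ for $i\le2K$.

On the start-up coordinates, $x_t$ equals $0$ for $t=1$, equals $e_1+\rho e_t$ for $2\le t\le K$, and equals $e_1$ for $t>K$. The first coordinate of $\bar x_t$ is thus $y_t=1-1/A_t$.

Let $\chi(y)=y^2/4-(\eta+1)y$, and let the first coordinate of $g_t$ be $\chi'(y_t)\le-\eta$. On coordinates $2,\dots,K$, define $g_t$ through its weighted partial sums:

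$$\Sigma_t:=\sum_{s\le t}sg_s=-\eta\rho\,e_{t+1}\quad(1\le t<K),\qquad\Sigma_t=0\quad(t=0\text{ or }t\ge K).$$

We add an index $*$, with $x_*=\bar x_*=e_1$ and $y_*=1$, and set

$$\mathcal X=\operatorname{conv}\{x_1,\dots,x_T,x_*\}.$$

Note that $x_1=0$ and that every $w_i$ is non-negative on $\mathcal X$.

**Step 2: Optimality of the iterates.** We show that for $t\in[T]$ and $s\in[T]\cup\{*\}$ with $s\ne t$,

$$J(s,t):=\langle-z_t-\eta_tx_t,\ x_t-x_s\rangle\ge0. \tag{16}$$

This is trivial for $t=1$, since $z_1=x_1=0$. Let $t\ge2$. The first coordinate of $z_t$ is at most $-\eta$, so that coordinate contributes a non-negative amount.

On coordinates $2,\dots,K$ we have $z_t=(1+\kappa_t)\Sigma_{t-1}-\kappa_t\Sigma_{t-2}$. For $t\le K$, its $t$-th entry is at most $-2\eta\rho$, and all other entries are non-negative. For $t>K$, all entries are non-negative. These coordinates therefore contribute at least $\rho^2$ if $t\le K$, and at least $0$ otherwise.

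It remains to bound the contribution $J'(s,t)$ of the blocks. If $t\le K$, at most $4N$ blocks contribute, all with $i\le2K$, so $J'=\mathcal O^*(a^2)$. Then (16) holds provided

$$\mathcal O^*(a^2)\le\rho^2. \tag{17}$$

Let $t>K$ and $\theta=\eta_t/2$. We have $\kappa_t-1\le4/K$. For $|i-t|\le3N$ and $|s-t|\le2N$, the ratios $a_i/a_t$ and $i/s$ are $1+\mathcal O^*(1/K)$. There are three cases.

- *$|s-t|\le2N$.* With $j=s-t$, formula (15) gives
$$J'=2a_t^2\big(\langle-Z-\theta V,V-V_j\rangle+\mathcal O^*(1/K)\big).$$

- *$s>t+2N$ or $s=*$.* Here $x_s$ vanishes on every block where $z_t$ or $x_t$ is non-zero. Likewise $\langle Z+\theta V,V_{3N}\rangle=0$. So the same formula holds with $j=3N$.

- *$s<t-2N$.* The value from the second case acquires the additional term $\sum_i\langle z_t^{(i)}+\eta_tx_t^{(i)},x_s^{(i)}\rangle$. Only blocks with $i<t-N$ contribute to it. On these, $x_t^{(i)}=0$ and $z_t^{(i)}=2a_iZ(N)$, whose carrier component is zero. Since $a_i\le a_t$ and $i/s\le2$, inequality (5) bounds the additional term by $4Ea_t^2$ in absolute value.

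By (7), in all three cases $J'\ge2a_t^2(1-\mathcal O^*(1/K))$. This is non-negative provided

$$\mathcal O^*(1/K)\le1. \tag{18}$$

**Step 3: Fitting the objective.** Let

$$\Psi(x)=\sum_i\varepsilon_i^2\,\psi(u_i/\varepsilon_i,\ w_i/\varepsilon_i).$$

This function is convex and non-negative, its gradient is $2$-Lipschitz on $\mathcal X$, and both $\Psi$ and $\nabla\Psi$ vanish at $x_*$. Define $v_t=g_t-\nabla\Psi(\bar x_t)$ and $v_*=\chi'(1)e_1$. Write $v^\circ$ for a vector $v$ with its first coordinate deleted, and set $F_t=\chi(y_t)+\frac12\|v_t^\circ\|^2$ for $t\in[T]\cup\{*\}$.

We use the interpolation theorem of Taylor et al. (2017). For finitely many triples $(\bar x_t,v_t,F_t)$, there is a convex function $F$ on the whole space with $1$-Lipschitz gradient, $F(\bar x_t)=F_t$ and $\nabla F(\bar x_t)=v_t$, if and only if

$$I(s,t):=F_s-F_t-\langle v_t,\bar x_s-\bar x_t\rangle-\tfrac12\|v_s-v_t\|^2\ge0\qquad\text{for all }s\ne t.$$

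For our data, expanding the squares gives

$$I(s,t)=\tfrac18(y_s-y_t)^2+\big\langle v_t^\circ,\ (\bar x_t-v_t)^\circ-(\bar x_s-v_s)^\circ\big\rangle. \tag{19}$$

For $t=*$, the inner product vanishes. For $t\in[T]$, the vector $v_t$ vanishes on blocks with $|t-i|\ge N$. Indeed, on these blocks $g_t^{(i)}=0$, and $\bar x_t$ has $u_i=0\le w_i$.

If $t\le K$, the first term of (19) is at least $\frac18(1/A_K-1/A_{K+1})^2\ge K^{-6}/8$. The second is $\mathcal O^*(\rho^2)$, uniformly in $s$. So $I(s,t)\ge0$ provided

$$\mathcal O^*(\rho^2)\le K^{-6}/8. \tag{20}$$

If $t>K$, then $v_t^\circ$ is supported on the blocks with $|t-i|<N$. By (15) and the Lipschitz continuity of $\nabla\psi$, on these blocks

$$v_t^{(i)}=\varepsilon_t\Big(\big(G^c(t-i),0,0\big)+\mathcal O^*(1/K)\Big),\qquad \bar x_t^{(i)}=\varepsilon_t\big(P(t-i)+\mathcal O^*(1/K)\big).$$

We claim that the inner product in (19) equals $\varepsilon_t^2$ times the left side of (6), for some $j\ne0$, up to an error $\varepsilon_t^2\,\mathcal O^*(1/K)$. Again there are three cases.

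- *$|s-t|\le2N$.* The same approximations hold for $v_s$ and $\bar x_s$ on these blocks, with $s-i$ in place of $t-i$. The claim holds with $j=s-t$.

- *$s<t-2N$ or $s=*$.* Both $v_s$ and $\bar x_s$ vanish on these blocks. The claim holds with $j=-3N$.

- *$s>t+2N$.* On these blocks $v_s$ vanishes, and $\bar x_s^{(i)}=\varepsilon_t\big(\zeta P(N)+\mathcal O^*(1/K)\big)$, where $\zeta=t^2/(s(s+1))\le1$ does not depend on $i$. Since $\sum_\tau G^c(\tau)=0$, the term $\zeta P(N)$ contributes only to the error. The claim again holds with $j=-3N$.

By (6), $I(s,t)\ge\varepsilon_t^2(1-\mathcal O^*(1/K))$, which is non-negative under a condition of the form (18).

We now choose $K=h^{c_1}$ to satisfy (18), then $\rho=h^{-c_2}$ to satisfy (20), and then $a=h^{-c_3}$ to satisfy (17). Here $c_1,c_2,c_3$ are sufficiently large absolute integers. We also take $c_3$ large enough that, when $q=1$, the block part of every $x_t$ has norm at most $1$. With these choices the function $F$ exists. Define

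$$f(x)=F(x)+\Psi(x)+\frac12\sum_iw_i^2.$$

It is convex, and its gradient is $4$-Lipschitz on $\mathcal X$.

**Step 4: The algorithm follows the trajectory.** The gradient $f'(\bar x_t)$ equals $g_t$ plus the $w$-part of $\bar x_t$. This additional part adds to $z_t$ a vector with non-negative entries, supported on the coordinates $w_i$ with $i\le t-3$. The iterate $x_t$ vanishes on these coordinates, and every $x_s$ is non-negative on them. Hence (16) remains true for the actual gradients.

Inequality (16) is the optimality condition for the strictly convex problem that defines the $t$-th iterate. By induction on $t$, Algorithm 1 produces exactly $x_1,\dots,x_T$.

**Step 5: The error.** We have $f'(x_*)=\nabla F(x_*)=-(\eta+\frac12)e_1$, and the first coordinate is at most $1$ on $\mathcal X$. So $x^*=x_*$ is a minimizer. Convexity of $F$ and $\Psi\ge0$ give

$$f(\bar x_T)-f(x^*)\ge\frac1{A_T}+\frac12\sum_{i=2N}^{T-2}\Big(\frac{2ia_i}{A_T}\Big)^2.$$

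If $T<5N$, the first term is at least $1/(25N^2)$. Let $T\ge5N$. Then at least $T/4$ indices satisfy $T/2\le i\le T-2$, and each has $2i/A_T\ge1/T$.

For $q=1$, the error is therefore at least $a^2/(8T)$. For $q=1+1/K$, the index $i=T-2$ alone gives

$$\frac{a^2q^{2T-4}}{2T^2}\ge\frac{a^2e^{T/K}}{32T^2}\ge\frac{a^2}{256K^2}\,e^{T/(2K)}.$$

Thus, for an absolute constant $c_4\ge c_1$ and $\gamma_0=h^{-c_4}$, the error for every $T\ge1$ is at least $\gamma_0e^{\gamma_0T}$ in case (a), and at least $\gamma_0/T$ in case (b).

**Step 6: Rescaling.** The instance has $\|x^*\|=1$ and $\|f'(0)\|\le3\eta$. In case (b) its diameter is at most $4$. Given the parameters $L$, $D$ and $\eta$ of the theorem, apply the construction with $\eta'=\max\{1,4\eta/L\}$ in place of $\eta$. Put $\lambda=D/(4\eta')$, and pass to the set $\lambda\mathcal X$ and the function

$$x\mapsto\frac{L\lambda^2}4\,f(x/\lambda).$$

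This multiplies the iterates by $\lambda$, the inverse step sizes by $L/4$, and the error by $LD^2/(64\eta'^2)$. The required bounds on the smoothness, the minimizer, the initial gradient and the diameter all hold.

Since $\log h=\mathcal O(1+\eta/L)$, a sufficiently large absolute constant $C$ ensures $\gamma\le\gamma_0/(64\eta'^2)$, and in particular $\gamma\le1/K$. Finally, we restrict the problem to the linear span of the constraint set, which has dimension at most $T$. This projects the gradients and changes no iterate. $\square$
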